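# Convex Estimators of Utility-based Shortfall Risk: The Exact Price of Unknown Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample average approximation (SAA) of utility-based shortfall risk (UBSR) is itself a convex risk measure of the sample. We determine what this property costs for unbounded positions. Suppose that the loss function grows with degree $p\ge2$ and that the position has a bounded moment of order $q>p$. For both estimation and strongly convex optimization from $m$ samples, the minimax mean-squared error has order $m^{-\min\{1,\,2-2p/q\}}$, and one non-convex procedure attains it for all $q$. SAA does not: for a quadratic loss, its worst-case estimation error diverges when $q<3$. Our main result characterizes, by explicit linear inequalities, the rates that a single convex estimator can attain as $q$ varies. Such an estimator is rate-optimal for at most one $q\in(p,2p)$. The largest fraction of the minimax exponent that it can secure for every $q$ is exactly $\frac12+\sqrt{\frac{p-1}{4p-2}}$, about $0.908$ for a quadratic loss. The same characterization holds for optimization, with dimension-free constants.

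## I. INTRODUCTION

UBSR [3] is valued because it is a convex risk measure, so it never penalizes diversification. In practice, capital is computed from a sample of scenarios. The computed figure respects diversification only if the estimator is also convex, as a function of the scenario losses. SAA has this property, whereas medians and trimming do not.

Gupte, Prashanth and Bhat [1] study UBSR for unbounded positions and allow the loss function to grow quadratically. For such losses, they state a mean-squared error (MSE) bound of order $m^{-1/2}$ for SAA when the position has $q>8$ moments. We ask how far the rate and the moment condition can be improved, and whether the improvement is compatible with convexity. Since $q$ is rarely known, we require one estimator to serve several values of $q$. Our contributions are as follows.

1. We find the minimax MSE and the worst-case MSE of SAA. For a quadratic loss, uniform consistency is possible exactly when $q>2$, SAA achieves it exactly when $q>3$, and the rate $1/m$ begins at $q=4$.
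2. We prove a lower bound for every convex estimator: small error under heavier tails forces large error under lighter tails.
3. We construct convex estimators that match this bound for all moment orders simultaneously, with no logarithmic loss. This determines all attainable rates.
4. We prove the same characterization for strongly convex UBSR optimization, when the decision minimizes an estimate of the risk.

*Related work.* Asymptotic guarantees for SAA appear in [4], finite-sample bounds for Lipschitz losses in [5], and recursive schemes for bounded positions in [6]. The sequel [2] to [1] obtains an MSE of order $1/m$ under a variance assumption. In [7], the parametric rate is proved for UBSR of bounded positions, and for optimized certainty equivalents of degree $p$ under $2p$ moments. Heavy-tailed estimation of expected shortfall is treated in [8]. A qualitative conflict between subadditivity and robustness was identified in [9]. The proposal to impose the risk axioms on the estimator itself is due to [10] and is developed in [11]. Our work differs from these in three respects: (i) we cover the range $p<q<2p$, where the loss can have infinite variance; (ii) our main lower bound covers all convex estimators, not only plug-in rules; and (iii) we determine the statistical cost of the convexity axiom exactly.

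Several ingredients are borrowed. The unrestricted minimax exponent is that of estimating a mean with $q/p$ moments, and we obtain it from the usual rare-event laws [12] and median device [13]. Our trade-off has the form of a constrained risk inequality [14], as in the theory of adaptation [15]. Its cause is different, since unrestricted estimators adapt here at no cost. Our estimator combines the ideas of linearizing a loss [16] and soft thresholding [17].

Section II fixes the notation, and Section III introduces convex estimators and our construction. Sections IV and V treat estimation and optimization, and Section VI concludes. All proofs are in the appendices.

## II. PRELIMINARIES

We write $x_+=\max\{x,0\}$, $x\wedge y=\min\{x,y\}$ and $\hat{\mathbb E}\,a_i=\frac1m\sum_{i=1}^m a_i$. Sample vectors are in boldface, scalars act on them coordinatewise, and $\|\cdot\|$ is the Euclidean norm. The following assumption is in force throughout.

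**Assumption 1.** The loss function $l:\mathbb R\to\mathbb R$ is convex and has a locally Lipschitz derivative. For some $b,L>0$ and $p\ge2$,
$$
l'\ge b,\qquad l''(x)\le L(1+x_+)^{p-2}\ \text{ a.e.},\qquad \liminf_{x\to\infty}l(x)/x^p>0 .
$$

An example is $l(x)=x+x_+^p$. The case $p=2$ includes every loss that satisfies [1, Assumption 4′] and has quadratic growth.

For a payoff $X$ and threshold $\lambda$, the UBSR is $SR_{l,\lambda}(X)=\inf\{t:\mathbb E\,l(-X-t)\le\lambda\}$. Replacing $l$ by $l(l^{-1}(\lambda)+\cdot)-\lambda$ shifts it by a known constant, so we take $l(0)=\lambda=0$. We work with $Y=-X$ and write $\rho(Y)=SR_{l,0}(-Y)$. Then $\rho(Y)$ and its SAA $S_m(\mathbf y)$ are the unique solutions of
$$
\mathbb E\,l(Y-\rho(Y))=0,\qquad \hat{\mathbb E}\,l(y_i-S_m(\mathbf y))=0 .
$$

Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $l$, the moment orders involved, and the parameters $T,M,\mu$ introduced below. Rate statements hold for all sufficiently large $m$. Assumption 1 gives
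$$
l'(x)\lesssim v^{p-1}\ \text{ and }\ l''(x)\lesssim v^{p-2}\quad(x\le v,\ v\ge1),\qquad l(x)\gtrsim x^p\quad(x\ge0). \tag{1}
$$

## III. CONVEX ESTIMATORS OF UBSR

**Definition 1.** A *convex estimator* is a map $R:\mathbb R^m\to\mathbb R$ that is convex, non-decreasing in each coordinate, and cash invariant: $R(\mathbf y+t)=R(\mathbf y)+t$.

These are the axioms of [10] with convexity in place of sublinearity. We do not require permutation invariance.

### A. Admissible rate profiles

For $q\ge p$, let $\beta^*(q)=\min\{1,\,2-2p/q\}$. This will turn out to be the minimax exponent. For $p<q<r$, let
$$
\kappa(q,r)=\frac{r(q-1)}{2(q-p)}-1>0 .
$$

**Definition 2.** Let $Q\subset(p,\infty)$ be non-empty. A profile $\beta:Q\to(0,\infty)$ is *admissible* if $\beta\le\beta^*$ and
$$
\beta(r)+\kappa(q,r)\,\beta(q)\le r-1\qquad\text{for all }q<r\text{ in }Q. \tag{2}
$$

**Proposition 1.** Let $c_p=\frac12+\sqrt{\frac{p-1}{4p-2}}$.

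(a) Let $\beta$ be admissible, and let $q,r\in Q$ satisfy $q<r<2p$. If $\beta(q)=\beta^*(q)$, then $\beta(r)\le1-(2p-r)/q<\beta^*(r)$.

(b) If $\beta$ is admissible on $(p,2p)$ and $\beta\ge c\beta^*$, then $c\le c_p$.

(c) The following profile is admissible on $(p,\infty)$ and is at least $c_p\beta^*$:
$$
\beta^\circ(q)=\min\Big\{1,\ \max\Big\{c_p\Big(2-\frac{2p}q\Big),\ \frac qp-1\Big\}\Big\}.
$$

### B. A soft-thresholded estimator

For $K\ge0$, let $l_K$ agree with $l$ up to $K$ and continue linearly, so that $l_K'(x)=l'(x\wedge K)$. Let $\tau_{\mathbf x}(v)=\hat{\mathbb E}(x_i-v)_+$ be the empirical stop-loss premium at level $v$. Taylor's formula gives
$$
\hat{\mathbb E}\,l_K(x_i)=\hat{\mathbb E}\,l_0(x_i)+\int_0^K\tau_{\mathbf x}(v)\,l''(v)\,dv. \tag{3}
$$
SAA uses (3) with $K=\infty$. We apply a deductible to each premium. Given a profile $\beta$, put
$$
K_q=m^{\beta(q)/(2(q-p))},\qquad \eta(v)=\inf\{K_q^{1-q}:q\in Q,\ K_q\ge v\},
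$$
with $\inf\emptyset=\infty$, and define
$$
G(\mathbf x)=\hat{\mathbb E}\,l_0(x_i)+\int_0^\infty\big(\tau_{\mathbf x}(v)-\eta(v)\big)_+\,l''(v)\,dv. \tag{4}
$$
The estimator $R_m^\beta(\mathbf y)$ is the root $t$ of $G(\mathbf y-t)=0$. Like SAA, it can be found by bisection.

Let $\hat K(\mathbf x)=\sup\big(\{0\}\cup\{v>0:\tau_{\mathbf x}(v)>\eta(v)\}\big)$, which is finite. Since $\tau_{\mathbf x}$ is non-increasing and $\eta$ is non-decreasing, we have $\tau_{\mathbf x}>\eta$ on $(0,\hat K)$ and $\tau_{\mathbf x}\le\eta$ on $(\hat K,\infty)$.

**Proposition 2.** The map $R=R_m^\beta$ is a convex estimator, and $R(\mathbf y)$ lies between $0$ and $G(\mathbf y)/b$. With $\mathbf x=\mathbf y-R(\mathbf y)$ and $w_i=l'(x_i\wedge\hat K(\mathbf x))$,
$$
R(\mathbf y')\ge R(\mathbf y)+\frac{\hat{\mathbb E}\,w_i(y_i'-y_i)}{\hat{\mathbb E}\,w_i}\qquad\text{for all }\mathbf y'\in\mathbb R^m. \tag{5}
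$$
The same statements hold for $S_m$, with $G(\mathbf x)=\hat{\mathbb E}\,l(x_i)$ and $w_i=l'(x_i)$.

## IV. UBSR ESTIMATION

Fix $T>0$, and let $\mathbf Y$ consist of $m$ independent copies of $Y$. The worst-case MSE of an estimator $R$ is
$$
\mathcal E_q(R)=\sup_{\|Y\|_{L^q}\le T}\mathbb E\big(R(\mathbf Y)-\rho(Y)\big)^2 .
$$
Our lower bounds allow the estimator to know $T$, while our estimators do not use it.

### A. The minimax rate and the rate of SAA

**Theorem IV.1.**

(a) For $q\ge p$, every estimator has $\mathcal E_q\gtrsim m^{-\beta^*(q)}$.

(b) The median of three SAA estimates, computed on disjoint blocks of size $\lfloor m/3\rfloor$, has $\mathcal E_q\lesssim m^{-\beta^*(q)}$ for every $q>p$.

(c) For $q>p$, we have $\mathcal E_q(S_m)\asymp m^{-\min\{1,\,(q-p-1)/(p-1)\}}$.

**Remark 1.** Let $p=2$. The rate $m^{-1/2}$, stated in [1] for $q>8$, holds for SAA exactly when $q\ge7/2$, and for some estimator exactly when $q\ge8/3$. The MSE of SAA diverges even for a fixed Pareto law with tail index in $(2,3)$; see the proof of (c).

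**Remark 2.** At $q=p$, part (a) rules out uniform consistency, and its proof uses only bounded laws. The constant displayed in [1, Lemma 2′] depends on the position only through its $L^2$ norm. For $l(x)=x+x_+^2$, no estimator admits such a bound, so that constant must also involve the higher moment.

### B. The rates attainable by convex estimators

The median in Theorem IV.1(b) is monotone and cash invariant. Our main result describes what is lost when convexity is also required.

**Theorem IV.2.**

(a) For $p<q<r$, there is $\varepsilon_0>0$ such that, for every $m$, every convex estimator $R$ and every $\varepsilon\in(0,\varepsilon_0]$,
$$
\mathcal E_q(R)\le\varepsilon^2\quad\Longrightarrow\quad\mathcal E_r(R)\gtrsim m^{1-r}\,\varepsilon^{-2\kappa(q,r)}. \tag{6}
$$

(b) If $\beta$ is admissible, then $\mathcal E_q(R_m^\beta)\lesssim m^{-\beta(q)}$ for every $q\in Q$.

(c) Let $\beta:Q\to(0,\infty)$. There are convex estimators $R_m$ with $\mathcal E_q(R_m)=O(m^{-\beta(q)})$ for every $q\in Q$ if and only if $\beta$ is admissible.

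To be accurate under heavier tails, an estimator must respond to a group of moderately large losses. Convexity then forces it to respond to a single loss of comparable total size. Lighter-tailed laws produce such a loss often enough to give (6).

Theorem IV.2 and Proposition 1 give the following.

**Corollary 1.** For each fixed $q>p$, some sequence of convex estimators is minimax rate-optimal. No such sequence is rate-optimal at two distinct points of $(p,2p)$. The largest $c$ for which one sequence attains $\mathcal E_q=O(m^{-c\beta^*(q)})$ for all $q>p$ is $c_p$.

**Remark 3.** The choice of squared error matters. For mean absolute error, (13) below shows that SAA has rate $m^{-\beta^*(q)/2}$ for every $q>p$.

## V. UBSR OPTIMIZATION

Let $\Theta\subset\mathbb R^d$ be compact and convex, let $F(\theta,\xi)$ be a payoff, and put $f=-F$. The objective is $h(\theta)=\rho(f(\theta,\xi))$. Fix $M>\mu>0$.

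**Assumption 2.** Almost surely, $f(\cdot,\xi)$ is continuously differentiable and $\mu$-strongly convex. For each $\theta\in\Theta$, both $f(\theta,\xi)$ and $\|\nabla f(\theta,\xi)\|$ have $L^q$ norm at most $M$.

For $q\ge p$, the objective is continuous by (1) and Hölder's inequality, and strongly convex as in [1, Lemma 3]. Let $\theta^*$ be its minimizer.

A procedure knows $\Theta$ and $f$, observes independent samples $\xi_1,\dots,\xi_m$, and returns $\hat\theta$. Let $\mathcal O_q$ be the supremum of $\mathbb E\|\hat\theta-\theta^*\|^2$ over all instances satisfying Assumption 2, in all dimensions. For a convex estimator $R$, the notation $\mathcal O_q(R)$ refers to the solution of the strongly convex program
$$
\hat\theta=\operatorname*{arg\,min}_{\theta\in\Theta}R\big(f(\theta,\xi_1),\dots,f(\theta,\xi_m)\big). \tag{7}
$$

**Theorem V.1.**

(a) For $q\ge p$, every procedure has $\mathcal O_q\gtrsim m^{-\beta^*(q)}$.

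(b) Compute three SAA solutions on disjoint blocks of size $\lfloor m/3\rfloor$, and return a member of the closest pair. This procedure has $\mathcal O_q\lesssim m^{-\beta^*(q)}$ for every $q>p$.

(c) For $q>p$, we have $\mathcal O_q(S_m)\asymp m^{-\min\{1,\,q/p-1\}}$.

(d) Theorem IV.2 and Corollary 1 hold with $\mathcal O$ in place of $\mathcal E$, and with the same estimators $R_m^\beta$.

Table I lists the rates for a quadratic loss. In both problems, the rate of $R_m^{\beta^\circ}$ is never worse than that of SAA.

**Table I.** MSE for $p=2$ and $2<q\le4$, with $c_2=\frac12+\frac1{\sqrt6}$.

| Procedure | Estimation | Optimization |
|---|---|---|
| Best unrestricted, $q$ unknown | $\Theta(m^{-(2-4/q)})$ | $\Theta(m^{-(2-4/q)})$ |
| Best convex, $q$ known | $\Theta(m^{-(2-4/q)})$ | $\Theta(m^{-(2-4/q)})$ |
| Convex, $q$ unknown (best uniform fraction) | $O(m^{-c_2(2-4/q)})$ | $O(m^{-c_2(2-4/q)})$ |
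| SAA | $\Theta(m^{3-q})$ | $\Theta(m^{1-q/2})$ |

**Remark 4.** For non-Lipschitz losses, [1] states a rate of $n^{-1/2}$ after $n$ gradient steps with linearly growing batches. This is $m^{-1/4}$ in the total number of samples. The hypotheses differ from ours: we require strong convexity of the sample paths, but neither Lipschitz gradients nor a variance bound on the weighted gradient. Part (a) applies in particular to every stochastic gradient scheme.

## VI. CONCLUSIONS

For losses of polynomial degree $p\ge2$, we determined the MSE rates available in UBSR estimation and strongly convex optimization. Convexity of the estimator costs nothing in rate when the moment order is known. When it is unknown, the cost is polynomial and is described exactly by (2). We leave open (i) the corresponding question for $1<p<2$, and (ii) whether a recursive algorithm with small memory can attain every admissible profile.

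## APPENDIX I. PROOFS FOR SECTION III

### A. Proof of Proposition 1

Direct calculation gives
$$
\kappa(q,r)\Big(2-\frac{2p}q\Big)=r-2+\frac{2p-r}q. \tag{8}
$$
Part (a) follows from (2) and (8), because $\beta^*(r)=1-(2p-r)/r$ for $r<2p$.

For $0<c\le1$, identity (8) shows that $c\beta^*$ is admissible on $(p,2p)$ exactly when
$$
c\Big(r-\frac{2p}r+\frac{2p-r}q\Big)\le r-1\qquad(p<q<r<2p).
$$
The left side increases as $q\downarrow p$. With $r=pu$, the condition is therefore
$$
\Phi_c(u):=pu^2-u-c\big((p-1)u^2+2u-2\big)\ge0\qquad(1<u<2).
$$
This quadratic has positive leading coefficient and discriminant $1-(8p-4)c(1-c)$, which vanishes at $c=c_p$. Thus $\Phi_{c_p}\ge0$, with a double root at $u_0=4c_p/(1+2c_p)\in(1,2)$. Also $\Phi_c(u_0)<0$ for $c>c_p$. Since $\kappa>0$, lowering a profile preserves admissibility. This proves (b).

For (c), note that $q/p-1=\frac q{2p}(2-2p/q)$. Hence $c_p\beta^*\le\beta^\circ\le\beta^*$, and $\beta^\circ=c_p\beta^*$ on $(p,2pc_p]$. If $r\le2pc_p$, then (2) follows from $\Phi_{c_p}\ge0$. Otherwise, (8) gives
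$$
\beta^\circ(r)=\min\{1,\,r/p-1\}\le1-\frac{2p-r}q\le r-1-\kappa(q,r)\beta^\circ(q).\qquad\blacksquare
$$

### B. Proof of Proposition 2

The integrand in (4) vanishes for $v>\max_ix_i$, and it is convex and non-decreasing in $\mathbf x$. So $G$ is finite, convex and non-decreasing. Since $l_0'\ge b$, we have $G(\mathbf y-t)\le G(\mathbf y)-bt$ for all $\mathbf y$ and $t\ge0$. The root therefore exists, is unique, and lies between $0$ and $G(\mathbf y)/b$.

Monotonicity and cash invariance are immediate. The epigraph of $R$ is the convex set $\{(\mathbf y,t):G(\mathbf y-t)\le0\}$.

Let $\hat K=\hat K(\mathbf x)$. By (3), every $\mathbf x'$ satisfies
$$
G(\mathbf x')\ge\hat{\mathbb E}\,l_{\hat K}(x_i')-\int_0^{\hat K}\eta(v)\,l''(v)\,dv,
$$
with equality at $\mathbf x'=\mathbf x$. Convexity of $l_{\hat K}$ gives $G(\mathbf x')\ge G(\mathbf x)+\hat{\mathbb E}\,w_i(x_i'-x_i)$. Taking $\mathbf x'=\mathbf y'-R(\mathbf y')$ makes both values of $G$ zero and yields (5). For SAA, the same argument uses the convexity of $l$ directly. $\blacksquare$

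## APPENDIX II. PROOFS FOR SECTION IV

### A. Supporting lemmas

Fix $r>p$. Let $V_1,\dots,V_m$ be independent copies of a variable $V\ge1$ with $\mathbb EV^r\lesssim1$. Put
$$
H=m^{1/r},\qquad\psi_K(V)=V(V\wedge K)^{p-1},\qquad U=\sum_iV_i\mathbf 1\{V_i>H\}.
$$

**Lemma 1.** Let $Z_i$ be i.i.d. random vectors in a Euclidean space.

(i) For $K\ge1$, we have $\mathbb E[V^p\mathbf 1\{V>K\}]\lesssim K^{p-r}$ and $\mathbb E\psi_K(V)^2\lesssim1+K^{2p-r}$.

(ii) If $\|Z_i\|\lesssim\psi_H(V_i)$, then $\mathbb E\|\hat{\mathbb E}Z_i-\mathbb EZ_1\|^2\lesssim m^{-\beta^*(r)}$.

(iii) $\mathbb EU^r\lesssim m$.

(iv) If $\|Z_i\|\lesssim V_i^p$ and $\alpha=\min\{2,r/p\}$, then $\mathbb E\|\hat{\mathbb E}Z_i-\mathbb EZ_1\|^\alpha\lesssim m^{1-\alpha}$.

*Proof.* We have $V^p\le K^{p-r}V^r$ on $\{V>K\}$. Also, $\psi_K(V)^2$ is at most $V^r$ if $r\ge2p$, and at most $K^{2p-r}V^r$ if $2<r<2p$. This proves (i), and (ii) follows by taking $K=H$.

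Rosenthal's inequality [18] states that independent non-negative variables satisfy $\mathbb E(\sum A_i)^r\le C_r\big(\sum\mathbb EA_i^r+(\sum\mathbb EA_i)^r\big)$. Since $\mathbb EU\lesssim mH^{1-r}=H$, it gives (iii).

For (iv), symmetrization and Jensen's inequality give
$$
\mathbb E\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|^\alpha\le2^\alpha\,\mathbb E\Big(\sum_i\|Z_i\|^2\Big)^{\alpha/2}\le2^\alpha m\,\mathbb E\|Z_1\|^\alpha\lesssim m.\qquad\blacksquare
$$

The next lemma shows that $G$ is close, in both value and slope, to the linearization that one would choose if $r$ were known.

**Lemma 2.** Let $\beta$ be admissible, $r\in Q$ and $K=K_r$. There is a function $D$ of $V_1,\dots,V_m$, with $\mathbb ED^2\lesssim m^{-\beta(r)}$, such that every $\mathbf x$ with $|x_i|\le V_i$ for all $i$ satisfies
$$
\big|G(\mathbf x)-\hat{\mathbb E}\,l_K(x_i)\big|\lesssim D, \tag{9}
$$
$$
\hat{\mathbb E}\,V_i\big|l'(x_i\wedge\hat K(\mathbf x))-l'(x_i\wedge K)\big|\lesssim D. \tag{10}
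$$

*Proof.* Write $\varepsilon_q=m^{-\beta(q)/2}=K_q^{p-q}$. The condition $\beta\le\beta^*$ gives $1\le K_q\le m^{1/q}$, and in particular $K\le H$. Set
$$
D=\varepsilon_r+\hat{\mathbb E}\,\psi_H(V_i)\mathbf 1\{V_i>K\}+\varepsilon_r(U^r/m)^{1/2}.
$$
Lemma 1(i)–(iii) gives $\mathbb ED^2\lesssim\varepsilon_r^2$. We abbreviate $\tau=\tau_{\mathbf x}$ and $\hat K=\hat K(\mathbf x)$.

*Step 1:* We show that, if $\hat K\ge K$, then
$$
\hat{\mathbb E}\,\psi_{\hat K}(V_i)\mathbf 1\{V_i>K\}\le D. \tag{11}
$$
This is clear if $\hat K\le H$. Otherwise, the left side exceeds the middle term of $D$ by at most $\hat K^{p-1}U/m$.

Take $v\in(H,\hat K)$. Then $U/m\ge\tau(v)>\eta(v)$, so some $q\in Q$ has $K_q\ge v$ and $U>z$, where $z=mK_q^{1-q}$. Since $m^{1/q}\ge K_q>m^{1/r}$, we have $q<r$. For this pair, (2) gives $m\varepsilon_q^2z^{-r}\le\varepsilon_r^2$. Therefore
$$
\frac{v^{p-1}U}m\le\frac{K_q^{p-1}U}m=\varepsilon_q\frac Uz\le\varepsilon_q\Big(\frac Uz\Big)^{r/2}\le\varepsilon_r\Big(\frac{U^r}m\Big)^{1/2}.
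$$
Letting $v\uparrow\hat K$ proves (11).

*Step 2:* By (3) and (4),
$$
G(\mathbf x)-\hat{\mathbb E}\,l_K(x_i)=-\int_0^K(\tau\wedge\eta)\,l''+\int_K^\infty(\tau-\eta)_+\,l''.
$$
Since $\eta\le K^{1-r}$ on $(0,K]$, the first integral is at most $K^{1-r}l'(K)\lesssim\varepsilon_r$. The second vanishes unless $\hat K>K$. In that case, by (1) and (11), it is at most
$$
\int_K^{\hat K}\tau\,l''\le\hat{\mathbb E}\,V_i\,l'(V_i\wedge\hat K)\mathbf 1\{V_i>K\}\lesssim D .
$$
This proves (9).

*Step 3:* If $\hat K\ge K$, then (10) follows from (1) and (11). Suppose that $\hat K<K$. Then $\tau\le\eta\le K^{1-r}$ on $(\hat K,K]$, so $\tau(\hat K)\le K^{1-r}$ by continuity. By (1),
$$
0\le l'(x_i\wedge K)-l'(x_i\wedge\hat K)\lesssim K^{p-2}\min\{K,(x_i-\hat K)_+\}.
$$
Up to a constant, the indices with $V_i\le K$ contribute at most $K^{p-1}\tau(\hat K)\le\varepsilon_r$ to (10). The others contribute at most $\hat{\mathbb E}\,K^{p-1}V_i\mathbf 1\{V_i>K\}\le D$. $\blacksquare$

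### B. Upper bounds in Theorems IV.1 and IV.2

Let $\|Y\|_{L^r}\le T$ with $r>p$. Then $|\rho(Y)|\le|\mathbb E\,l(Y)|/b\lesssim1$. Put $W=Y-\rho(Y)$ and $V=1+|W|$. The error of a cash-invariant estimator $R$ is $R(\mathbf W)$.

For $K\ge1$, we have $0\le l(W)-l_K(W)\lesssim V^p\mathbf 1\{V>K\}$ and $|l_K(W)|\lesssim\psi_K(V)$. Since $\mathbb E\,l(W)=0$, Lemma 1(i) yields
$$
\mathbb E\big(\hat{\mathbb E}\,l_K(W_i)\big)^2\lesssim K^{2(p-r)}+\frac{1+K^{2p-r}}m. \tag{12}
$$

*Theorem IV.2(b).* Take $r\in Q$ and $K=K_r\le m^{1/r}$. The right side of (12) is then $\lesssim m^{-\beta(r)}$. By Proposition 2 and (9), $|R_m^\beta(\mathbf W)|\lesssim D+|\hat{\mathbb E}\,l_K(W_i)|$, which proves the claim.

*Theorem IV.1(b).* Let $\alpha=\min\{2,r/p\}>1$ and $\varepsilon_*=m^{-\beta^*(r)/2}$. Proposition 2 and Lemma 1(iv) give
$$
\mathbb E|S_m(\mathbf W)|^\alpha\lesssim m^{1-\alpha}=\varepsilon_*^\alpha. \tag{13}
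$$
The median errs by more than $u$ only if two of the three independent estimates do. This has probability $\lesssim\min\{1,(\varepsilon_*/u)^{2\alpha}\}$. Integrating against $2u\,du$ gives an MSE $\lesssim\varepsilon_*^2$, because $\alpha>1$.

*Theorem IV.1(c), upper bound.* For $r\ge2p$, use (13). For $r<2p$, take $K=m^{1/(p-1)}$. Monotonicity and cash invariance give
$$
S_m(\mathbf W)\le S_m(\mathbf W\wedge K)+\max_i(W_i-K)_+ .
$$
Since $l(x\wedge K)\le l_K(x)\le l(x)$, Proposition 2 now gives
$$
|S_m(\mathbf W)|\le b^{-1}\big|\hat{\mathbb E}\,l_K(W_i)\big|+\max_i(W_i-K)_+ .
$$
The last term has second moment $\lesssim mK^{2-r}$. As $K^r\ge m$, the right side of (12) is $\lesssim K^{2p-r}/m=mK^{2-r}$. Finally, $mK^{2-r}=m^{-(r-p-1)/(p-1)}$. $\blacksquare$

### C. Lower bounds in Theorems IV.1 and IV.2

We state the arguments in a form that also covers optimization. All laws below are supported on $\{0,z\}$ with $z>0$. We use only that the target $s$ satisfies, for constants $c_0,C_0>0$,
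$$
c_0\min\{1,\rho(Y/2)\}\le s\le C_0\,\rho(2Y), \tag{14}
$$
and that the estimate $\hat s$ produced by a convex estimator $R$ with $R(\mathbf 0)=0$ satisfies
$$
c_0\min\{1,R(\mathbf y/2)\}\le\hat s(\mathbf y)\le C_0\,R(2\mathbf y)\qquad(\mathbf y\ge0). \tag{15}
$$
In estimation, $s=\rho(Y)$ and $\hat s=R$, so both hold by monotonicity. The normalization $R(\mathbf 0)=0$ is harmless. Every class contains $Y\equiv0$, so subtracting $R(\mathbf 0)$ multiplies each $\mathcal E_q(R)$ by at most four.

Let $P_{z,q}$ put mass $\pi=(T/z)^q$ at $z$ and the rest at $0$. Its $L^q$ norm is $T$. For $q\ge p$ and all sufficiently large $z$,
$$
s(P_{z,q})\asymp z^{p-q}. \tag{16}
$$
To see this, let $t=\rho(aY)$ with $a\in\{1/2,2\}$. Then $0\le t\le\pi\,l(az)/b\lesssim z^{p-q}$, so $az-t\ge z/4$ for large $z$. It follows that
$$
l'(0)\,t\ge-(1-\pi)\,l(-t)=\pi\,l(az-t)\gtrsim z^{p-q}.
$$
Now (14) gives (16).

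*Theorem IV.1(a).* Suppose that two targets differ by $\Delta$ and that the sample laws have overlap $\omega=\int\min\{dP^m,dP'^m\}$. Then any estimate, possibly randomized, has MSE at least $\omega\Delta^2/4$ under one of the two laws.

Compare $Y\equiv0$ with $P_{z,q}$ at $z=T(2m)^{1/q}$. The overlap is at least $1/2$, so (16) gives an MSE $\gtrsim m^{-(2-2p/q)}$.

For the bound $1/m$, fix a large $z$, and let $s(\pi)$ be the target when $z$ has mass $\pi$. Put $\pi_2=(T/z)^q<1$. We have $s(\pi_2)>0$, while $s(\pi)\to0$ as $\pi\to0$ by (14). Fix $\pi_1\in(0,\pi_2)$ with $s(\pi_1)<s(\pi_2)$, and divide $[\pi_1,\pi_2]$ into $\lceil\sqrt m\rceil$ equal intervals. The endpoints of some interval have targets that differ by $\gtrsim m^{-1/2}$. Their sample laws have Kullback–Leibler divergence $O(1)$, and $\omega\ge\frac12e^{-\mathrm{KL}}$ [19, Lemma 2.6]. Hence the MSE is $\gtrsim1/m$.

*Theorem IV.1(c), lower bound.* Let $z=m^{1/(p-1)}$. If all observations are non-negative and one is at least $z$, then for a sufficiently small constant $c\le1/2$,
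$$
\sum_il(Y_i-cz)\ge l(z/2)-m\,l'(0)\,cz=l(z/2)-c\,l'(0)z^p>0 .
$$
Thus $S_m(\mathbf Y)\ge cz$. Under $P_{z,q}$, this event has probability $\asymp mz^{-q}$ and the target is bounded. The MSE is therefore $\gtrsim mz^{2-q}=m^{-(q-p-1)/(p-1)}$. Together with part (a), this proves (c). The same calculation applies to a fixed Pareto law with tail index $q$, as claimed in Remark 1.

*Theorem IV.2(a).* Write $\mathcal E_r=\mathcal E_r(R)$.

*Step 1: A convex set that separates the two classes.* By (16), we can choose $x=c_1\varepsilon^{-1/(q-p)}$ with $s(P_{x,q})\ge4\varepsilon$. Here $c_1$ is a small constant, and $x$ is large when $\varepsilon_0$ is small. Put $\pi=(T/x)^q$ and
$$
A=\{\mathbf y\ge0:C_0R(2\mathbf y)\le\varepsilon\}.
$$
This set is convex, contains $\mathbf 0$, and is closed under decreasing coordinates within the non-negative orthant. On $A$ we have $\hat s\le\varepsilon$, so Chebyshev's inequality gives
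$$
P_{x,q}^m(A)\le1/9. \tag{17}
$$

If $\mathbf y\ge0$ and $\mathbf y\notin4A$, then $R(\mathbf y/2)>\varepsilon/C_0$. By (15), $\hat s(\mathbf y)\ge2c_2\varepsilon$ for a constant $c_2>0$. For $z\ge x$, (16) gives $s(P_{z,r})\lesssim\varepsilon x^{q-r}$, so $s(P_{z,r})\le c_2\varepsilon$ when $\varepsilon_0$ is small. Hence
$$
P_{z,r}^m(\mathbf Y\notin4A)\le\delta:=\frac{\mathcal E_r}{(c_2\varepsilon)^2}\qquad\text{for all }z\ge x. \tag{18}
$$

By the choice of $x$, inequality (6) follows once we show that
$$
\delta\gtrsim m^{1-r}x^{r(q-1)}. \tag{19}
$$
Since $\mathbf 0\in A$, (17) gives $m\pi\ge8/9$, so $m\gtrsim x^q$. The right side of (19) is therefore $\lesssim x^{q-r}\le1$. In particular, we may assume that $\delta\le1/2$.

*Step 2: The extent of $A$ along the axes.* Let $\mathbf e_i$ be the $i$th unit vector. Define
$$
a_i=\sup\{a:a\mathbf e_i\in A\}\in[0,\infty],\qquad N(u)=\#\{i:a_i<u\}.
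$$
If $a_i<u$ and $Y_i=4u$, then $\mathbf Y\notin4A$. Applying (18) with $z=4u$ gives $\big(1-(T/(4u))^r\big)^{N(u)}\ge1-\delta$. Taking logarithms,
$$
N(u)\le C_1\delta u^r\qquad(u\ge x),\qquad C_1=2(4/T)^r. \tag{20}
$$
If $\pi N(x)>1/3$, then (20) gives $\delta\gtrsim x^{q-r}$, which proves (19). Assume from now on that $\pi N(x)\le1/3$.

Let $I=\{i:a_i\ge x\}$, and let $a_{(j)}$ be the $j$th smallest of the $a_i$ with $i\in I$. If it is finite, letting $u\downarrow a_{(j)}$ in (20) gives $j\le C_1\delta a_{(j)}^r$. Consequently,
$$
\sum_{i\in I}\frac1{a_i}\lesssim\delta^{1/r}\sum_{j=1}^mj^{-1/r}\lesssim\delta^{1/r}m^{1-1/r}. \tag{21}
$$

*Step 3: Convexity.* Suppose that $\mathbf y\ge0$ is supported on $I$ and that $\sum_{i\in I}y_i/a_i<1$. Choose finite $a_i'\in(0,a_i)$ with $\sum_{i\in I}y_i/a_i'\le1$. Then $\mathbf y$ is a convex combination of $\mathbf 0$ and the points $a_i'\mathbf e_i\in A$, so $\mathbf y\in A$.

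Under $P_{x,q}^m$, the sample is supported on $I$ with probability at least $1-\pi N(x)\ge2/3$. By (17) and Markov's inequality,
$$
\frac23-\frac19\le P_{x,q}^m\Big(\sum_{i\in I}\frac{Y_i}{a_i}\ge1\Big)\le\pi x\sum_{i\in I}\frac1{a_i}.
$$
Since $\pi x=T^qx^{1-q}$, inequality (21) gives $1\lesssim x^{1-q}\delta^{1/r}m^{1-1/r}$. This is (19).

*Theorem IV.2(c).* Sufficiency is part (b). For necessity, Theorem IV.1(a) gives $\beta\le\beta^*$. Applying (6) with $\varepsilon=Cm^{-\beta(q)/2}$ and letting $m\to\infty$ gives (2). $\blacksquare$

## APPENDIX III. PROOFS FOR SECTION V

### A. Lower bounds in Theorem V.1

Take $T=M-\mu$, $\Theta=[0,1]$, $\xi=Y$ and
$$
f(\theta,Y)=\theta Y+\frac\mu2(1-\theta)^2 .
$$
Assumption 2 holds whenever $\|Y\|_{L^q}\le T$.

Let $\varphi$ be convex and non-decreasing on $[0,2]$, with $\varphi(0)=0$. Suppose that $1-s$ minimizes $\varphi(\theta)+\frac\mu2(1-\theta)^2$ over $[0,1]$. The one-sided optimality conditions give:

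- If $s>0$, then $\mu s\le\varphi'_+(1-s)\le\varphi(2)-\varphi(1)\le\varphi(2)$.
- If $s<1/2$, then $\mu s\ge\varphi'_-(1-s)\ge2\varphi(1/2)$.

Therefore
$$
\min\{1/2,\ 2\varphi(1/2)/\mu\}\le s\le\varphi(2)/\mu .
$$
By cash invariance, this applies to $h$ with $\varphi(\theta)=\rho(\theta Y)$, and to (7) with $\varphi(\theta)=R(\theta\mathbf y)$. Here we have subtracted $R(\mathbf 0)$, which does not change $\hat\theta$.

Thus $s=1-\theta^*$ and $\hat s=1-\hat\theta$ satisfy (14) and (15). Appendix II-C now gives part (a), the analogue of (6), and the necessity of admissibility.

For SAA, take $P_{z,q}$ with $z=Cm^{1/p}$ and $C$ large. If some observation is nonzero, then
$$
\sum_il(Y_i/2-1)\ge l(z/2-1)-m\,l'(0)\ge0 .
$$
So $S_m(\mathbf Y/2)\ge1$ and $\hat s\ge c_0$, whereas $s\to0$ by (16). This event has probability $\asymp m^{1-q/p}$. Together with part (a), this proves the lower bound in (c). $\blacksquare$

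### B. Upper bounds in Theorem V.1

Let Assumption 2 hold with moment order $r>p$. Strong convexity gives $\mu\|\theta-\theta'\|\le\mathbb E\|\nabla f(\theta,\xi)-\nabla f(\theta',\xi)\|\le2M$, so $\Theta$ has diameter at most $2M/\mu$. Define
$$
W=f(\theta^*,\xi)-h(\theta^*),\qquad\Gamma=\nabla f(\theta^*,\xi),\qquad g=\frac{\mathbb E[l'(W)\Gamma]}{\mathbb E\,l'(W)} .
$$
By (1) and Hölder's inequality, $\|g\|\lesssim1$. Hence $V=1+|W|+\|\Gamma-g\|$ satisfies $\mathbb EV^r\lesssim1$.

*Step 1: Reduction to the point $\theta^*$.* The function $\theta\mapsto\mathbb E\,l(f(\theta,\xi)-h(\theta^*))$ is non-negative on $\Theta$ and vanishes at $\theta^*$. Its integrand is convex in $\theta$. Monotone convergence of the difference quotients gives $\langle g,\theta-\theta^*\rangle\ge0$ for all $\theta\in\Theta$.

Let $R$ be $R_m^\beta$ or $S_m$. Apply (5) with $y_i=f(\theta^*,\xi_i)$ and $y_i'=f(\hat\theta,\xi_i)$. Optimality of $\hat\theta$ and strong convexity of $f$ give
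$$
0\ge\Big\langle\frac{\hat{\mathbb E}\,w_i\Gamma_i}{\hat{\mathbb E}\,w_i},\ \hat\theta-\theta^*\Big\rangle+\frac\mu2\|\hat\theta-\theta^*\|^2 .
$$
Since $\langle g,\hat\theta-\theta^*\rangle\ge0$ and $w_i\ge b$, we obtain
$$
\|\hat\theta-\theta^*\|\le\frac2{\mu b}\big\|\hat{\mathbb E}\,w_i(\Gamma_i-g)\big\|. \tag{22}
$$
The weights are evaluated at $\mathbf x=\mathbf W-\Delta$, where $\Delta=R(\mathbf W)$.

*Step 2: The estimator $R_m^\beta$.* Let $\beta$ be admissible, $r\in Q$ and $K=K_r$. Put
$$
Z=\hat{\mathbb E}\,l'(W_i\wedge K)(\Gamma_i-g),\qquad B=\hat{\mathbb E}\,\psi_K(V_i).
$$
Suppose first that $|\Delta|\le1$. Then $|x_i|\le V_i$, and (1) gives
$$
|l'(x_i\wedge K)-l'(W_i\wedge K)|\lesssim|\Delta|\,(V_i\wedge K)^{p-1}.
$$
By (22) and (10), $\|\hat\theta-\theta^*\|\lesssim D+\|Z\|+|\Delta|B$. As $\mathbb EB\le\mathbb EV^p\lesssim1$, it follows that
$$
\|\hat\theta-\theta^*\|\lesssim D+\|Z\|+|\Delta|+|B-\mathbb EB|. \tag{23}
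$$
When $|\Delta|>1$, (23) holds because $\Theta$ has bounded diameter.

Each term on the right of (23) has second moment $\lesssim m^{-\beta(r)}$:

- For $D$, this is Lemma 2.
- For $\Delta$, it is Theorem IV.2(b) with $T=M$.
- For $B-\mathbb EB$ and $Z-\mathbb EZ$, it is Lemma 1(ii).
- Since $\mathbb E[l'(W)(\Gamma-g)]=0$, we have $\|\mathbb EZ\|\lesssim\mathbb E[V^p\mathbf 1\{V>K\}]\lesssim m^{-\beta(r)/2}$.

This completes the proof of (d).

*Step 3: SAA.* Here $w_i=l'(x_i)$, so (23) holds with $K=\infty$ and $D=0$. Moreover, $\mathbb EZ=0$. With $\alpha=\min\{2,r/p\}$, Lemma 1(iv) and (13) give
$$
\mathbb E\|\hat\theta-\theta^*\|^\alpha\lesssim m^{1-\alpha}. \tag{24}
$$
The error is bounded and $\alpha\le2$, so its second moment obeys the same bound. This completes the proof of (c).

*Step 4: The closest pair.* Suppose that two of the three SAA solutions lie within $u$ of $\theta^*$. The closest pair contains at least one of these two, and its members are at most $2u$ apart. The output is then within $3u$ of $\theta^*$.

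By independence and (24), the error exceeds $3u$ with probability $\lesssim\min\{1,(\varepsilon_*/u)^{2\alpha}\}$, where $\varepsilon_*=m^{-\beta^*(r)/2}$. Since $\alpha>1$, integration gives an MSE $\lesssim m^{-\beta^*(r)}$. This proves (b). $\blacksquare$
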